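# The Exact Query Exponent of Maximum Anchor Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anchor box gives the feature ranges over which a local explanation can be trusted. Finding the largest one takes exponentially many queries in the worst case, a difficulty that has been attributed to the number of competing boxes. We determine how the cost depends on that number. Suppose that there are $s$ inclusion-maximal faithful boxes and that a query reveals whether a box is faithful. If each of $D$ features has $m$ equal levels, with the anchor in the middle one, the largest box can be found with $s^{c}\,\mathrm{poly}(D,m)$ queries, where
$$c=1\Big/\log_2\frac{\ln m}{\ln((m+1)/2)}.$$
No smaller exponent is possible. The exponent is about $1.505$ for three levels and grows like $\ln m$. We also give the exact exponent for every other grid of levels, and an exact trade-off between queries and volume. For tree models, all but a number of queries linear in $s$ can be replaced by ordinary model evaluations.

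## 1 Introduction

A local explanation of a machine learning model is useful only if its reader knows where it applies. Havasi et al. (2024) supply this information with an anchor box: an axis-aligned box around the point of interest in which a simple surrogate agrees with the model. They prove that approximating the largest such box in $D$ dimensions takes on the order of $\binom{D}{\lfloor D/2\rfloor}$ model evaluations. They trace the difficulty to the number of candidates: when very many boxes barely overlap, each has to be tested separately.

*Is the largest box easy to find when there are few candidates?* Call a faithful box maximal if none of its sides can be moved outward, and let $s$ be the number of maximal boxes. One might list them and keep the best. However, listing can take exponentially many queries even when $s=D+1$, and even with a verifier that checks a whole box at once. An efficient algorithm must therefore find the best box while leaving other maximal boxes undiscovered.

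We show that this is possible, and we determine the cost. Fix a grid of allowed endpoints for the sides of the box. The number of verifier queries needed is $s^{c}$ up to factors polynomial in $D$, for an explicit exponent $c$ that depends only on the grid. The algorithm does not know $s$ and assumes nothing about the shape of the faithful region. Three conclusions follow.

i) On every fixed grid, the largest box can be found with polynomially many queries in $s$ and $D$.

ii) The exponent is $1$ if each interval can grow in only one direction, and strictly greater than $1$ if intervals can grow in both. The cost can then far exceed one test per candidate.

iii) The exponent is unbounded as the grid is refined. Resolution is thus a second source of hardness, separate from the number of boxes.

## 2 Related Works

**Anchor explanations.** Anchors are due to Ribeiro et al. (2018). Havasi et al. (2024) adapt them to continuous features and pose the maximum-volume problem. Their divide-and-conquer algorithm has a purity guarantee, but its optimality requires a nestedness assumption and unlimited sampling. For Boolean features, Gupta and Manoj (2022) prove a binomial lower bound for finding a shortest certificate. In both lower bounds the number of maximal boxes is comparable to the number of queries. We study how far apart these two quantities can be.

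**Verified explanations.** Izza et al. (2025) compute most general box explanations of tree ensembles. Amadori et al. (2026) enumerate all maximal boxes. They achieve incremental polynomial time with an NP oracle that can read the ensemble. For their procedure that only asks whether boxes are faithful, they claim no bound on the number of calls in terms of $s$. The classical black-box method, dualize and advance (Gunopulos et al., 2003), pays also for the minimal *unfaithful* boxes, of which there can be $2^D$ when $s=D$. Our bound does not depend on their number.

**Learning with queries.** The hardness of listing is classical (Lawler et al., 1980; Angluin, 1988). Angluin and Chen (2006) learn hypergraphs through random queries designed to avoid the known edges, at a cost exponential in the edge size. Balkanski et al. (2022) remove that cost under degree restrictions. We borrow from this literature the ideas of avoiding known objects and of hiding one object behind others. Here the hidden box must be larger than the boxes that hide it, and this constraint determines the exponent.

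**Extensions of submodular functions.** The log-length of an interval is submodular in its two ends. Our main inequality compares its convex and concave closures (Lovász, 1983; Dughmi, 2009), computed with the bilinear bounds of McCormick (1976). The new step is a sharp comparison between the convex closure at marginals $p$ and the concave closure at marginals $p^c$.

## 3 Anchor Boxes with Optimality Guarantees

**Notation and Setting.** Let $X_1\times\dots\times X_D$ be the bounding box and $x^*$ the anchor point. The function $e(x)\in\{0,1\}$ indicates whether the surrogate is faithful at $x$. A box is *pure* if $e=1$ throughout it. This is the case $\rho=1$ of Havasi et al., read pointwise. We write $|\cdot|$ for length, volume or cardinality.

A *grid* partitions each range $X_d$ into finitely many intervals of positive length, called *cells*. The cell $C_d$ containing $x_d^*$ is the *core cell*, and the other cells are *outer*. Let $n\ge1$ be the total number of outer cells over all features. The *resolution* is $\kappa=\max_d |X_d|/|C_d|$.

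An *anchor interval* is a union of consecutive cells that includes the core cell. An *anchor box* is a product of anchor intervals. It *covers* an outer cell $j$ if its interval for that feature includes $j$. We write $H+j$ for the smallest anchor box that contains $H$ and covers $j$.

We assume that the core $C=\prod_d C_d$ is pure. Let $V$ be the largest volume of a pure anchor box, and let $s$ be the number of inclusion-maximal pure anchor boxes. A *box query* asks whether a given box is pure.

We do not require $e$ to be constant on products of cells. It is constant on them when the model is a forest, the surrogate is a tree, and the grid consists of their thresholds. In that case restricting to the grid loses nothing.

### 3.1 The Computational Challenge: Small Boxes Can Hide a Large One

For anchor intervals $I\subsetneq J$ of one feature, let $J^-$ be $I$ extended to the left end of $J$, and let $J^+$ be $I$ extended to the right end of $J$.

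**Definition 3.1. Grid Exponent.** Let $\beta$ be the least number such that
$$\sqrt{|J^-|\,|J^+|}\;\le\;|I|^{1-\beta}|J|^{\beta}\tag{1}$$
for all such pairs in all features. For $b\in[1/2,1)$ put $c(b)=1/\log_2(1/b)$. The *exponent of the grid* is $c(\beta)$.

We have $|J^-||J^+|\ge|I||J|$, with equality exactly when $J$ extends $I$ on one side only. Hence $\beta\ge1/2$, with equality exactly when every core cell is at an end of its range. In the other direction,
$$\beta\;\le\;\beta_\kappa:=\frac{\ln((\kappa+1)/2)}{\ln\kappa}\;<\;1.\tag{2}$$
To see this, write $|J|=|I|\exp(t)$ with $t\le\ln\kappa$. Since $|J^-|+|J^+|=|I|+|J|$, the left side of (1) is at most $|I|(1+\exp t)/2$. The function $\ln((1+\exp t)/2)$ is convex and vanishes at $0$, so it is at most $\beta_\kappa t$ on $[0,\ln\kappa]$. Equality holds in (2) when each core cell is centred in its range: take $I=C_d$ and $J=X_d$ in a feature attaining $\kappa$.

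**Theorem 3.2.** *Suppose all features have the same grid. Let $I\subsetneq J$ attain equality in (1), and put $R=|J|/|I|$. Let $b\in[1/2,\beta]$, let $h\ge12$ be an integer, and let $D=h^2$. There is a family of functions $e$, constant on products of cells and each with*
$$s\le 2+2^{13}\,b^{-h}\,h\ln h,$$
*with the following property. Any randomized algorithm that, for each member, returns with probability at least $1/2$ a pure anchor box of volume greater than $R^{-(\beta-b)D-\sqrt D}\,V$ must make at least $2^{h-1}-1$ queries in the worst case.*

*This holds even if queries may be arbitrary boxes or single points, and each negative answer comes with an unfaithful point of the oracle's choosing.*

Proof: See Appendix A.1.

Since $2^h=(b^{-h})^{c(b)}$, the theorem gives a lower bound of $s^{c(b)-o(1)}$ queries in dimension $O(\log^2 s)$. Taking $b=\beta$ covers exact optimization and every constant-factor approximation.

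The construction compares two shapes. One box uses $J$ on a random fraction $\beta$ of the features and $I$ on the rest. The other uses $J^-$ or $J^+$ at random on every feature. They have the same expected log-volume. Yet $h$ prescribed cells of $J\setminus I$, in distinct features, are covered by the first with probability about $\beta^h$ and by the second with probability only $2^{-h}$. Roughly $\beta^{-h}$ boxes of the first kind, made slightly smaller, can therefore conceal one of the second kind for $2^h$ queries.

### 3.2 A Recursive Algorithm for Finding the Maximum Anchor Box

Our main result is that no other way of hiding a box achieves a larger exponent.

**Theorem 3.3.** *Let $b\in[1/2,\beta]$, $c=c(b)$ and $\delta\in(0,1/2]$. For every $e$, the call $\mathsf{Search}(C)$ below makes at most*
$$(n+1)s+n(n+1)\ln(n/\delta)\,s^{c}$$
*box queries and returns a list of pure anchor boxes. With probability at least $1-\delta$, one of them has volume at least $\kappa^{-(\beta-b)D}\,V$. In particular, for $b=\beta$ the list includes a maximum anchor box.*

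Proof: See Appendices A.2–A.4.

**Overview.** The algorithm keeps a list of the maximal boxes found so far. Without making queries, it grows a small box at random until no listed box contains it. The growth rule ensures that the result has a good chance of lying inside any fixed box that is much better than those listed (any better box at all, when $b=\beta$). The algorithm then queries the result. If it is pure, the algorithm recursively searches among the boxes that contain it.

**The Growth Rule.** Given a nonempty list of anchor boxes, let $p_j$ be the fraction that cover the outer cell $j$, and put $q_j=p_j^{\,c}$. Let $M_j$ be the total length of the following cells in the feature of $j$:

- the core cell;
- the cells strictly between the core cell and $j$;
- the cells $i$ on the opposite side of the core with $q_i+q_j>1$.

The *weight* of $j$ is
$$w_j=\ln\bigl(1+|j|/M_j\bigr)>0.\tag{3}$$

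**Algorithm 1** $\mathsf{Propose}(H,\mathcal L)$, where all members of $\mathcal L\neq\emptyset$ contain $H$.

1. Draw an outer cell $j^*$ uniformly at random.
2. Compute $p,q,w$ for the members of $\mathcal L$ that contain $H$. Call $j$ an *exit* if $p_j=0$. Call it *open* if $p_j>0$ and $H$ does not cover it.
3. If $j^*$ is an exit, return $H+j^*$. Otherwise, if no cell is open, return nothing.
4. Draw an open cell $j$ with probability proportional to $w_jq_j$. Set $H\gets H+j$ and go to step 2.

At least one member of $\mathcal L$ contains the current $H$ at every step. A returned box lies in no member of $\mathcal L$, so it strictly contains the input box.

**Algorithm 2** $\mathsf{Search}(H)$, where $H$ is pure.

1. Set $B\gets H$. For each outer cell $j$ in turn, query $B+j$, and set $B\gets B+j$ if it is pure.
2. Set $\mathcal L\gets\{B\}$ and $t\gets0$.
3. While $t<\tau:=n\ln(n/\delta)$, perform a round:
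   - set $t\gets t+|\mathcal L|^{-c}$ and call $\mathsf{Propose}(H,\mathcal L)$;
   - if a box $H'$ is returned, query it;
   - if $H'$ is pure, set $\mathcal L\gets\mathcal L\cup\mathsf{Search}(H')$.
4. Return $\mathcal L$.

All variables are local to each call.

**Why is the recursion needed?** With $k$ listed boxes, a useful proposal can take about $nk^c$ rounds. Paying this for each newly found box would give the exponent $c+1$. With recursion, a call needs only one proposal inside the optimal box. The other recursive calls cost little in total, because calls at the same depth find disjoint sets of maximal boxes.

**Runtime complexity.** A proposal takes at most $n$ steps, each using $O(sn+n^2)$ operations on real numbers, counting powers and logarithms as single operations. The total is $s^{c+1}\mathrm{poly}(n)\log(1/\delta)$. No hitting-set or maximum-box problem has to be solved.

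## 4 Results and Discussion

We first combine the two theorems. We then consider model evaluations in place of box queries, and features without a grid.

### 4.1 Trading volume for queries

Fix a grid and use it for every feature. By Theorems 3.2 and 3.3, the maximum anchor box can be found with $s^a\,\mathrm{poly}(D)$ queries if and only if $a\ge c(\beta)$. Indeed, for $0\le a<c(b)$, such a budget on the instances of Theorem 3.2 is at most $2^{ah/c(b)}\mathrm{poly}(h)=o(2^h)$.

For a centred core we have $R=\kappa$, so the two theorems match for every $b$. Substituting $\lambda=\kappa^{\beta_\kappa-b}$ gives the following.

**Corollary 4.1.** *Fix a grid with centred core and resolution $\kappa$, used for every feature, and let $1\le\lambda\le(\kappa+1)/(2\sqrt\kappa)$. A pure anchor box of volume at least $\lambda^{-D}V$ can be found with probability $2/3$ using $s^a\,\mathrm{poly}(D)$ queries if and only if*
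$$a\;\ge\;1\Big/\log_2\frac{\ln\kappa}{\ln\bigl((\kappa+1)/(2\lambda)\bigr)}.$$

Here $\lambda$ is the loss in geometric mean side length. At $\lambda=1$ the exponent is $\ln\kappa-\tfrac12\ln2+o(1)$ as $\kappa\to\infty$. It falls to $1$ exactly at $\lambda=(\kappa+1)/(2\sqrt\kappa)$. For $m$ equal cells we have $\kappa=m$, and Table 1 gives some values.

| Cells per feature | 3 | 5 | 11 | 101 |
|---|---|---|---|---|
| Exponent for the exact maximum | 1.505 | 1.815 | 2.379 | 4.326 |
| Least $\lambda$ with queries linear in $s$ | 1.155 | 1.342 | 1.809 | 5.075 |

*Table 1: Values from Corollary 4.1 for equal cells with the anchor in the middle.*

**No bound is polynomial in $s$, $D$ and $m$ together.** Take $m=2^t-1$ with $t\ge4$, so that $\beta\ge1-1/t$. Theorem 3.2 with $b=\beta$ and $h=t^2$ has $D=t^4$ and $s\le m^{2+o(1)}$, yet it forces $m^{\Omega(\log m)}$ queries.

### 4.2 Replacing box queries with model evaluations

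Exact purity requires some use of a verifier. With three cells per feature and a centred core, a single unfaithful corner gives $s=D$, and distinguishing it from $e\equiv1$ takes on the order of $2^D$ evaluations. However, the superlinear part of the work needs no verifier.

**Corollary 4.2.** *If $e$ is constant on products of cells, the guarantee of Theorem 3.3 can be achieved with at most $ns$ box queries and $O(n^2s^c\log(n/\delta))$ evaluations of $e$.*

Proof: See Appendix A.5, which uses the critical-box test of Amadori et al. (2026).

**The volume guarantee also holds with a statistical test.** Without any verifier, one can answer the $i$th query by the test of Havasi et al.: accept if $\lceil\log\delta_i/\log\rho\rceil$ uniform samples are all faithful, where $\sum_i\delta_i\le\delta$. The volume argument in Appendix A.4 uses only that pure boxes are accepted. So for $b=\beta$, with probability at least $1-2\delta$, the largest returned box has volume at least $V$ and is faithful on at least a fraction $\rho$ of it. The bound on the number of tests then holds with $s$ replaced by the length of the returned list. We have no bound on that length in terms of $s$.

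### 4.3 Removing the grid

Let $C$ be any pure box around $x^*$ whose sides are at least $1/\kappa$ of the corresponding ranges. Now allow all boxes that contain $C$, so that $C$ acts as a required margin. Suppose that every pure such box lies in one of $s$ pure boxes.

**Corollary 4.3.** *For $\eta\in(0,1)$, a pure box containing $C$ with at least $1-\eta$ times the optimal volume can be found with probability $2/3$ using $s^{c(\beta_\kappa)}\mathrm{poly}(D,\kappa,1/\eta)$ box queries. The exponent cannot be lowered.*

Proof: See Appendix A.5.

## 5 Conclusions

At fixed resolution, the number of maximal anchor boxes controls the cost of finding the largest one. The cost is $s^{c(\beta)}$ up to polynomial factors in the dimension, where $\beta$ measures how much of an interval's gain in log-length is obtained by extending only one side. These are worst-case results, and we have not measured $s$ on trained models. Two questions remain open: the optimal polynomial factor in $n$, and the corresponding theory when the benchmark is the best box of purity $\rho<1$.

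## A Theoretical results

### A.1 Proof of Theorem 3.2

**A covering family.** We use the standard random covering argument (Erdős and Spencer, 1974). Put $z=\lfloor bD\rfloor-h$. Since $D=h^2$ and $b\ge1/2$,
$$\frac{z-h}{D}\ge b-\frac3h\ge b\Bigl(1-\frac6h\Bigr)>0.$$
A uniformly random $z$-subset of the features contains a fixed $h$-subset with probability
$$\prod_{i=0}^{h-1}\frac{z-i}{D-i}\ge b^h(1-6/h)^h\ge2^{-12}b^h,$$
where we used $1-t\ge4^{-t}$ on $[0,1/2]$. Draw $N=\lceil2^{12}b^{-h}h\ln D\rceil$ such subsets independently. The expected number of uncovered $h$-subsets is at most $\binom Dh D^{-h}<1$. We can therefore fix $z$-subsets $Z_1,\dots,Z_N$ such that every set of at most $h$ features lies in one of them.

**The instances.** Let $B_i$ be the box with side $J$ on the features in $Z_i$ and side $I$ on the others. Its volume is $|I|^DR^z$. For $\sigma\in\{-,+\}^D$ let $A_\sigma=\prod_dJ^{\sigma_d}$. Let $e_0$ be the indicator of $\bigcup_iB_i$, and let $e_\sigma$ be the indicator of $A_\sigma\cup\bigcup_iB_i$. Our family consists of these functions.

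Let $H\supseteq C$ be a box that is pure for one of them. Its endpoints need not be on the grid. We have $H\subseteq J^D$. Put $S=\{d:H_d\not\subseteq I\}$, and choose $x\in H$ with $x_d\notin I$ for every $d\in S$. If $x\in B_i$, then $S\subseteq Z_i$ and hence $H\subseteq B_i$.

For $e_0$, this shows that $H$ lies in some $B_i$. For $e_\sigma$, if $H\not\subseteq A_\sigma$, we can choose $x$ so that also $x_d\notin J^{\sigma_d}$ for one $d\in S$. Then $x$ lies in some $B_i$, and so does $H$. Thus every member of the family has $s\le N+1$, which gives the stated bound on $s$.

**The hidden box.** Let $\sigma$ be uniform on $\Sigma=\{\sigma:|A_\sigma|\ge|A_{-\sigma}|\}$. This set contains at least half of all sign vectors. By equality in (1), each $e_\sigma$ with $\sigma\in\Sigma$ satisfies
$$V\ge|A_\sigma|\ge(|J^-||J^+|)^{D/2}=|I|^DR^{\beta D}.$$
A successful output therefore has volume greater than $|I|^DR^{bD-h}\ge|B_i|$, so it lies in no $B_i$.

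Now let $e_0(x)=0$. Either $x\notin J^D$, in which case $x$ lies in no $A_\sigma$, or at least $h+1$ coordinates of $x$ lie in $J\setminus I$. Each of those coordinates belongs to exactly one of $J^-$ and $J^+$. Hence
$$\Pr_{\sigma\in\Sigma}[x\in A_\sigma]\le2\cdot2^{-(h+1)}=2^{-h}.\tag{4}$$

**Indistinguishability.** For every box that is impure for $e_0$, fix a witness point in it with $e_0=0$. On every instance, the oracle returns this witness whenever it is still unfaithful.

Suppose the algorithm makes at most $Q$ queries. Fix its random bits and run it on $e_0$. Collect the witnesses of its impure queries, and of its output if that is impure. There are at most $Q+1$ of them.

If none lies in $A_\sigma$, then the run on $e_\sigma$ is identical, because $e_\sigma\ge e_0$. Its output is then either impure for $e_\sigma$, or pure for $e_0$ and so contained in some $B_i$. In both cases the algorithm fails. By (4), its success probability is at most $(Q+1)2^{-h}$, so $Q\ge2^{h-1}-1$. ∎

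The classical obstruction to listing is a special case of this construction. Let $J$ extend $I$ on both sides, take $h=D-1$, and let the $Z_i$ be all $(D-1)$-subsets. Then $e_\sigma$ has $D+1$ maximal boxes, and discovering $A_\sigma$ takes $\Omega(2^D)$ queries.

### A.2 The weight inequality

From now on $c=c(b)$, so $c\ge1$ and $2^{-1/c}=b$.

**Lemma A.1.** *Let $\mathcal L$ be a nonempty list of anchor boxes, with $p,q,w$ as in the growth rule. For every anchor box $A$,*
$$\ln|A|-\frac1{|\mathcal L|}\sum_{B\in\mathcal L}\ln|B|\;\le\;(\beta-b)D\ln\kappa+\sum_jw_j\bigl(\mathbf 1[A\text{ covers }j]-q_j\bigr).$$

*Proof.* Both sides are sums over features, so we may consider a single feature.

Number the left cells $i=1,2,\dots$ and the right cells $j=1,2,\dots$ outward from the core. Write $p_i,q_i,w_i$ for left cells and $p'_j,q'_j,w'_j$ for right cells. The sequences $p,q,p',q'$ are nonincreasing. Let $\ell(i,j)$ be the log-length of the anchor interval with $i$ left cells and $j$ right cells. Let $\bar\ell$ be the average log-length over $\mathcal L$.

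*Step 1: an affine upper bound.* Concavity of the logarithm gives
$$K_{ij}:=\ell(i,j-1)+\ell(i-1,j)-\ell(i,j)-\ell(i-1,j-1)\ge0.$$
Define the affine function
$$a(\xi,\zeta)=\ell(0,0)+\sum_i\xi_i\bigl[\ell(i,0)-\ell(i-1,0)\bigr]+\sum_j\zeta_j\bigl[\ell(0,j)-\ell(0,j-1)\bigr].$$
If $\xi,\zeta$ are the indicator vectors of the left and right cells of an anchor interval $I$, telescoping gives
$$\ln|I|=a(\xi,\zeta)-\sum_{i,j}K_{ij}\,\xi_i\zeta_j.\tag{5}$$
Each product $\xi_i\zeta_j$ is at least $0$ and at least $\xi_i+\zeta_j-1$. Therefore
$$\ln|I|\le G(\xi,\zeta):=a(\xi,\zeta)-\sum_{i,j:\ q_i+q'_j>1}K_{ij}(\xi_i+\zeta_j-1).$$

For fixed $i$, the right cells with $q_i+q'_j>1$ form an initial segment $1,\dots,j_0$, possibly empty. The coefficient of $\xi_i$ in $G$ telescopes to $\ell(i,j_0)-\ell(i-1,j_0)$, which is $w_i$ by (3). Symmetrically, the coefficient of $\zeta_j$ is $w'_j$. Thus
$$\ln|I|\le G(q,q')+\sum_iw_i(\xi_i-q_i)+\sum_jw'_j(\zeta_j-q'_j).$$
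It remains to prove that $G(q,q')-\bar\ell\le(\beta-b)\ln\kappa$.

*Step 2: two integral formulas.* For $u,v\in[0,1]$, let $I(u,v)$ be the anchor interval containing exactly the left cells with $q_i>u$ and the right cells with $q'_j>v$. Put $L(u)=\ln|I(u,u)|$. Integrating (5) gives
$$\int_0^1\ln|I(u,1-u)|\,du=a(q,q')-\sum_{i,j}K_{ij}\max(0,q_i+q'_j-1)=G(q,q').\tag{6}$$
Since $q_i>v^c$ exactly when $p_i>v$, it also gives
$$\int_0^1L(v^c)\,dv=a(p,p')-\sum_{i,j}K_{ij}\min(p_i,p'_j)\le\bar\ell.\tag{7}$$
For the inequality in (7), average (5) over $\mathcal L$ and note that the fraction of boxes covering both $i$ and $j$ is at most $\min(p_i,p'_j)$.

*Step 3: comparing the integrals.* For $u<1/2$, consider the pair $I(1-u,1-u)\subseteq I(u,u)$. Its two one-sided extensions are $I(u,1-u)$ and $I(1-u,u)$. Inequality (1), which is trivial when the intervals coincide, gives
$$\ln|I(u,1-u)|+\ln|I(1-u,u)|\le2\beta L(u)+2(1-\beta)L(1-u).$$
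Integrate over $u\in[0,1/2]$ and use (6). This yields
$$G(q,q')\le\int_0^1L\,dF,$$
where $F$ is the piecewise linear function through $(0,0)$, $(1/2,\beta)$ and $(1,1)$.

The function $L$ is a nonincreasing step function. We can write it as $L(u)=\ell(0,0)+\sum_t\lambda_t\mathbf 1[u<u_t]$, with $u_t\in[0,1]$, $\lambda_t\ge0$ and $\sum_t\lambda_t\le\ln\kappa$. Together with (7), this gives
$$G(q,q')-\bar\ell\le\sum_t\lambda_t\bigl(F(u_t)-u_t^{1/c}\bigr).$$
Since $c\ge1$, the function $F(u)-u^{1/c}$ is convex on each of $[0,1/2]$ and $[1/2,1]$. Its values at $0$, $1/2$ and $1$ are $0$, $\beta-b$ and $0$. It is therefore at most $\beta-b$ everywhere, which completes the proof. ∎

### A.3 The probability of a useful proposal

Put $r=\kappa^{-(\beta-b)D}\le1$.

**Lemma A.2.** *Let $H\subseteq A$ be anchor boxes. Let $\mathcal L$ be a nonempty list of anchor boxes that contain $H$, each of volume less than $r|A|$. Then $\mathsf{Propose}(H,\mathcal L)$ returns a box contained in $A$ with probability at least $|\mathcal L|^{-c}/n$.*

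*Proof.* Consider the random walk that repeats steps 2 and 4 of Algorithm 1 until no cell is open. It is independent of $j^*$, and $\mathsf{Propose}$ follows it until $j^*$ becomes an exit. Say that the walk *succeeds* if it visits a state contained in $A$ at which $A$ covers an exit.

For a state $H'$, let $k(H')\ge1$ be the number of members of $\mathcal L$ containing it. We claim that from any state $H'\subseteq A$ the walk succeeds with probability at least $k(H')^{-c}$. We use induction on the number of outer cells that $H'$ does not cover.

If $A$ covers an exit at $H'$, the probability is $1$. Otherwise, apply Lemma A.1 to the members containing $H'$. Its left side exceeds $(\beta-b)D\ln\kappa$, so the sum on its right side is positive. A cell covered by $H'$ contributes zero to this sum, since $A$ covers it and $q_j=1$. An exit also contributes zero, since $A$ does not cover it and $q_j=0$. Hence
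$$\sum_{j\text{ open},\ A\text{ covers }j}w_j\;>\;\sum_{j\text{ open}}w_jq_j=:W.$$
In particular an open cell exists, so $W>0$, and this case cannot occur at the base of the induction.

Moving to $H'+j$ leaves exactly $k(H')p_j$ members containing the state. By induction, the probability of success is at least
$$\sum_{j\text{ open},\ A\text{ covers }j}\frac{w_jq_j}{W}\,\bigl(k(H')p_j\bigr)^{-c}
=\frac{k(H')^{-c}}{W}\sum_{j\text{ open},\ A\text{ covers }j}w_j
\;\ge\;k(H')^{-c}.$$
This proves the claim.

On a successful walk, fix a cell $j$ covered by $A$ that is an exit at a state contained in $A$. With probability $1/n$ we have $j^*=j$. In that case $\mathsf{Propose}$ stops at that state or an earlier one, and returns a box contained in $A$. ∎

### A.4 Proof of Theorem 3.3

**Number of queries.** Every box returned by $\mathsf{Search}(H)$ contains $H$. A proposal $H'$ lies in no member of the current list, so $\mathsf{Search}(H')$ returns only boxes that are new to that list. The list returned by a call is therefore the disjoint union of its own first box and the lists of its children.

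Each recursive call starts from a strictly larger box, so there are at most $n+1$ levels of recursion. Lists consist of distinct anchor boxes and so have bounded size. Each round therefore increases $t$ by an amount bounded away from zero, and every call terminates.

Let $k_0$ be the size of the final list. There are exactly $k_0$ calls, and calls on the same level return disjoint lists. A call that returns $k$ boxes makes $n$ queries in step 1 and performs at most $\tau k^c+1$ rounds. Since $c\ge1$, the sum of $k^c$ over one level is at most $k_0^c$. The total number of queries is at most
$$(n+1)k_0+(n+1)\tau k_0^{\,c}.$$

Step 1 produces a maximal pure anchor box, because an extension that was impure when tested remains impure as $B$ grows. Hence $k_0\le s$, which gives the stated bound.

**Volume.** Fix a pure anchor box $A$ of volume $V$. Call a list *poor* if all its members have volume less than $rV$. For an anchor box $H\subseteq A$, let $g(H)$ be the number of outer cells covered by $A$ but not by $H$. We prove by induction on $g(H)$ that
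$$\Pr[\mathsf{Search}(H)\text{ returns a poor list}]\le g(H)\,\delta/n.\tag{8}$$
If $g(H)=0$, the first listed box contains $A$, so the list is not poor.

Otherwise, call a round of $\mathsf{Search}(H)$ a *hit* if it proposes a box contained in $A$. Let $t_i$ be the counter after $i$ rounds. Let $E_i$ be the event that each of these rounds began with a poor list and was not a hit.

By Lemma A.2, a round that begins with a poor list of size $k$ is a hit with conditional probability at least $\theta=k^{-c}/n$. That round increases $t/n$ by exactly $\theta$. Since $(1-\theta)\exp\theta\le1$, the process
$$\exp(t_i/n)\,\mathbf 1_{E_i},$$
stopped when the loop ends, is a supermartingale starting at $1$. The number of rounds is bounded, and the final counter is at least $\tau$. So the probability of returning a poor list without any hit is at most $\exp(-\tau/n)=\delta/n$.

At the first hit, the proposal $H'$ is pure and satisfies $g(H')\le g(H)-1$. The algorithm calls $\mathsf{Search}(H')$ with fresh random bits, and the final list can be poor only if that call returns a poor list. By induction, this has conditional probability at most $(g(H)-1)\delta/n$. Adding the two bounds proves (8). Since $g(C)\le n$, the theorem follows. ∎

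### A.5 Proofs of Corollaries 4.2 and 4.3

*Proof of Corollary 4.2.* We simulate the queries of $\mathsf{Search}$ using a global store $\mathcal G$ of maximal pure anchor boxes, initially empty.

To answer a query $H$, first check whether it lies in a member of $\mathcal G$. If it does, answer "pure". Otherwise, shrink it to a minimal anchor box $T\subseteq H$ that lies in no member of $\mathcal G$. Every proper anchor sub-box of $T$ is pure.

As observed by Amadori et al. (2026, Lemma 25), at most one evaluation now decides whether $T$ is pure. If $T$ extends to both sides of the core in some feature, it is the union of two proper anchor sub-boxes and is pure. Otherwise, every product of cells in $T$ lies in a proper anchor sub-box, except the one farthest from the core in all features. Evaluating $e$ there decides the matter.

If $T$ is impure, answer that $H$ is impure. If $T$ is pure, extend it to a maximal pure anchor box with $n$ box queries, add that box to $\mathcal G$, and start again with $H$.

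Every added box is new, so there are at most $s$ additions in the whole run. The simulation thus uses at most $ns$ box queries. It uses at most one evaluation per simulated query, plus one per addition. ∎

*Proof of Corollary 4.3.* Take the sides $C_d$ as core cells, and cut the rest of each range into cells of length at most $\eta|C_d|/(2D)$. This gives $n=O(\kappa D^2/\eta)$.

Rounding a box that contains $C$ inward to the grid preserves at least a fraction $1-\eta/D$ of each side, and hence at least $1-\eta$ of its volume. Each maximal pure grid box lies in one of the $s$ given pure boxes, and by maximality it equals that box's inward rounding. So the grid has at most $s$ maximal pure anchor boxes. Theorem 3.3 with $b=\beta$, together with (2), gives the upper bound.

For the lower bound, take $C$ centred with every side exactly $1/\kappa$ of its range. Apply Appendix A.1 with $I=C_d$, $J=X_d$ and $b=\beta_\kappa$. That proof allows arbitrary endpoints for both queries and outputs. For fixed $\eta$ and large $D$ we have $1-\eta>\kappa^{-\sqrt D}$, so it rules out every smaller exponent. ∎
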